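# The Hamza–Vallois property on trees for random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tree version of the Hamza–Vallois independence property for positive semidefinite random matrices, in models where a matrix algebra attached to each edge acts at both of its endpoints. We prove that a law with this property and a positive continuous density exists if and only if the algebras commute at every vertex, that is, if and only if the model is a tree tensor network. For tensor networks we find all laws with the property, assuming that the matrices passed along the edges have densities on the manifolds of fixed positive rank. These laws consist of an explicit Gibbs factor and one relatively invariant measure per vertex. They may be singular and may depend on arbitrary functions. We also prove, assuming only that densities exist, that Vallois' sum-preserving transformation characterizes the matrix-Kummer and Wishart distributions. Under these assumptions, this answers two questions of Kołodziejek and Piliszek.

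## 1. Introduction

The theorems of Bernstein and Lukacs single out the normal and gamma laws by requiring that a given map send an independent pair to an independent pair. Hamza and Vallois [5] found such a property for the Kummer law. Let $X$ and $Y$ be independent and positive, with densities proportional to $x^{a-1}(1+x)^{-b}e^{-cx}$ and $y^{b-1}e^{-cy}$. Then $U=Y/(1+X)$ and $V=X(1+U)$ are independent. This *HV property* is now known to belong to a hierarchy governed by Yang–Baxter maps [9, 14].

Piliszek and Wesołowski extended it to a finite tree with edge weights $q_{ij}>0$. For a root $o$, define $z=\Phi_o(x)$ recursively by
$$z_i=x_i\prod_{j\text{ child of }i}(1+q_{ij}z_j).\tag{1}$$
For a nonempty subtree $S$, let $q_S$ be the product of the weights of its edges.

**Theorem 1.1** ([12, 13]). *Let $\mathbf X$ be a random vector with positive components. The components of $\Phi_o(\mathbf X)$ are independent and non-degenerate for every leaf $o$ if and only if, for some $a_i,c>0$, $\mathbf X$ has density proportional to*
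$$\prod_i x_i^{a_i-1}\exp\Big(-c\sum_S q_S\prod_{i\in S}x_i\Big).$$

Kołodziejek and Piliszek [8] proved the two-vertex case for positive definite matrices with positive continuous densities. They left two questions on random matrices open. Does Theorem 1.1 have a matrix version? Does a second matrix form of the HV map, due to Vallois, also give a characterization?

For the first question we let the algebra of $r_\varepsilon\times r_\varepsilon$ matrices attached to an edge $\varepsilon$ act, through any unital representation respecting transposition, at each endpoint. Formula (1) makes sense in every such model. We prove three results.

- **Existence (Theorem 5.3).** A law with a positive continuous density and the required independences exists exactly when the algebras commute at every vertex. Each vertex then carries a matrix on the tensor product of the adjacent edge spaces and one auxiliary space. In particular, the obvious model with $r\times r$ matrices everywhere has no such law when $r\ge2$ and the tree has at least three vertices.
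- **Characterization (Theorems 3.3 and 5.2).** In every tensor model we find all solutions for which the matrices passed along the edges have densities on the manifolds of fixed positive rank. The monomials of Theorem 1.1 become tensor contractions, and $x_i^{a_i-1}dx_i$ becomes a relatively invariant measure. Neither a joint density nor positivity or continuity is assumed.
- **Vallois' transformation (Theorem 5.4).** The second question has a positive answer for all laws with densities.

The Matsumoto–Yor property on trees [11] has a matrix version [1], while the recent tree beta models [4] are scalar. The bivariate matrix characterizations in [7, 8, 10] require positive densities that are at least continuous. We still need some regularity, so in dimension one Theorem 1.1 is stronger than our converse. Moving the root is a standard operation on tree tensor networks [15]. Its effect on Haar-random matrix product states, a different ensemble, is studied in [16].

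Section 2 introduces the models and distributions, and Section 3 proves the independence property. Section 4 solves two functional equations. They are applied in Section 5, and Section 6 contains concluding remarks.

## 2. The matrix tree-Kummer distribution

Let $\Omega$ be the space of real symmetric $r\times r$ matrices, with $\langle x,y\rangle=\operatorname{tr}xy$ and identity $\mathbf e$. Let $\Omega_k$, $1\le k\le r$, be the set of positive semidefinite matrices of rank $k$, and put $\Omega_+=\Omega_r$. Let $G=GL^+(r,\mathbb R)$ be the group of matrices with positive determinant. We write
$$g\cdot x=gxg^\top,\qquad s(x)=(\mathbf e+x)^{1/2},\qquad L(x)=\log\det(\mathbf e+x).$$

Each $\Omega_k$ is a $G$-orbit, hence a connected analytic manifold, and it spans $\Omega$. Its tangent space at $x$ is $\{h\in\Omega:(\mathbf e-Q)h(\mathbf e-Q)=0\}$, where $Q$ is the orthogonal projection onto the range of $x$. We shall use that
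$$\{s(x):x\in\overline{\Omega_k}\}\ \text{ generates the group } G.\tag{2}$$
Indeed, by the spectral theorem those with $x$ of rank one generate all positive definite matrices, and these generate $G$.

Let $\sigma_k$ be the image of Lebesgue measure on $r\times k$ matrices under $w\mapsto ww^\top$. It is a smooth positive measure on $\Omega_k$, and $\sigma_k(g\cdot B)=(\det g)^k\sigma_k(B)$. We call a random matrix **regular** if its law is absolutely continuous with respect to $\sigma_1+\dots+\sigma_r$.

By Gindikin's theorem [3, Ch. VII], for $a>0$ a positive measure $R_a$ with Laplace transform $(\det\theta)^{-a}$, $\theta\in\Omega_+$, exists exactly when
$$a\in\mathcal G_r=\{\tfrac12,1,\dots,\tfrac{r-1}2\}\cup(\tfrac{r-1}2,\infty).$$
It is equivalent to $\sigma_{2a}$ if $a\le\frac{r-1}2$, and to $\sigma_r$ otherwise. For $\Sigma\in\Omega_+$, the Wishart and matrix-Kummer laws are
$$\mathcal W(a,\Sigma)\propto e^{-\langle\Sigma,x\rangle}R_a(dx),\qquad \mathcal{MK}(a,b-a,\Sigma)\propto\det(\mathbf e+x)^{-b}e^{-\langle\Sigma,x\rangle}R_a(dx).$$

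**Lemma 2.1.** *Let $m\ne0$ be a measure on $\overline{\Omega_+}\setminus\{0\}$ with $m(g\cdot B)=(\det g)^{2a}m(B)$ for $g\in G$. If $\int e^{-c\operatorname{tr}x}m(dx)<\infty$ for a real $c$, then $c>0$, $a\in\mathcal G_r$ and $m\propto R_a$.*

*Proof.* The image of $m$ under the trace is locally finite on $(0,\infty)$ and homogeneous, so it is a multiple of $t^{ra-1}dt$. Hence $a,c>0$. Taking $g=(\theta/c)^{1/2}$ shows that the Laplace transform of $m$ is a multiple of $(\det\theta)^{-a}$. ∎

### Tree models

Fix a finite tree with at least two vertices. A **model** consists of:

- an integer $r_\varepsilon\ge1$ and a weight $q_\varepsilon>0$ for each edge $\varepsilon$;
- an integer $n_i\ge1$ for each vertex $i$;
- for $i\in\varepsilon$, a unital algebra homomorphism $\iota_{i\varepsilon}:M_{r_\varepsilon}(\mathbb R)\to M_{n_i}(\mathbb R)$ that commutes with transposition.

The state space $\mathcal C_i$ is the set of nonzero positive semidefinite $n_i\times n_i$ matrices. The group $G_\varepsilon=GL^+(r_\varepsilon,\mathbb R)$ acts on it by $g\cdot x=\iota_{i\varepsilon}(g)\,x\,\iota_{i\varepsilon}(g)^\top$. Define the symmetric $r_\varepsilon\times r_\varepsilon$ matrix $p_{i\varepsilon}x$ by
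$$\langle p_{i\varepsilon}x,h\rangle=q_\varepsilon\operatorname{tr}\big(x\,\iota_{i\varepsilon}(h)\big)\quad\text{for all symmetric }h.$$
We omit indices when they are clear. In a suitable orthonormal basis $\iota(h)=h\otimes\mathbf e$, so $p$ is $q$ times a partial trace. It preserves positive definiteness and semidefiniteness, and
$$p(g\cdot x)=g\cdot px,\qquad\operatorname{tr}px=q\operatorname{tr}x,\qquad p\,\iota(h)=(qn/r)\,h.\tag{3}$$

For a root $o$, define $z^{(o)}=\Phi_o(x)$ by
$$z_i^{(o)}=\Big(\prod_{j\text{ child of }i}\iota_{i,ij}\big(s(p_{j,ij}\,z_j^{(o)})\big)\Big)\cdot x_i.\tag{4}$$
If the factors do not commute, fix any order for each $o$ and $i$. The map $\Phi_o$ is a bijection of $\prod_i\mathcal C_i$.

For a random element $\mathbf X$ of $\prod_i\mathcal C_i$, write $Z^{(o)}=\Phi_o(\mathbf X)$. We say that $\mathbf X$ has the **tree HV property** if $Z^{(o)}$ has independent components for every leaf $o$. The **messages** of $\mathbf X$ are the matrices $p_{i,ij}Z_i^{(j)}$, one for each ordered pair $(i,j)$ of adjacent vertices.

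A model is **tensorial** if, at each vertex $i$, the images of $\iota_{i\varepsilon}$ for distinct edges commute. A tensor product of full matrix algebras is a full matrix algebra. Hence in this case we may identify
$$\mathbb R^{n_i}=\mathbb R^{d_i}\otimes\bigotimes_{\varepsilon\ni i}\mathbb R^{r_\varepsilon},$$
with $\iota_{i\varepsilon}$ acting on the factor labelled $\varepsilon$. The model with $n_i=r_\varepsilon=r$ and $\iota_{i\varepsilon}=\mathrm{id}$ is tensorial only if $r=1$ or the tree has two vertices. These are the settings of [12] and [8].

### The distribution

In a tensorial model put
$$H(x)=\sum_S q_S\operatorname{Tr}\prod_{i\in S}x_i,$$
where $S$ runs over the nonempty subtrees. The trace is taken on the tensor product of the spaces $\mathbb R^{d_i}$ for $i\in S$ and $\mathbb R^{r_\varepsilon}$ for edges with an endpoint in $S$. Each $x_i$ is extended by the identity. The order of the product does not matter, because at most two of the $x_i$ act on any one factor.

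A measure $m_i\neq0$ on $\mathcal C_i$ is **admissible** if $\int e^{-\operatorname{tr}x}m_i(dx)<\infty$ and, for some real numbers $a_{i\varepsilon}$,
$$m_i(g\cdot B)=(\det g)^{2a_{i\varepsilon}}m_i(B),\qquad g\in G_\varepsilon,\ \varepsilon\ni i.\tag{5}$$
Such a measure is homogeneous of degree $r_\varepsilon a_{i\varepsilon}$, so this number does not depend on $\varepsilon$. By Lemma 2.1, its image under $p_{i\varepsilon}$ is a multiple of $R_{a_{i\varepsilon}}$.

For admissible $m_i$ and $c>0$, the **matrix tree-Kummer distribution** is
$$\mathcal{TK}(m,c)(dx)\propto e^{-cH(x)}\prod_i m_i(dx_i).$$
The proof of Theorem 3.3 shows that the total mass is finite.

**Example 2.2.** The absolutely continuous admissible measures are those of the form $h(x)(\det x)^\lambda dx$ that satisfy the integrability condition, where $h\ge0$ is nonzero and invariant under all $G_\varepsilon$, $\varepsilon\ni i$, up to null sets. Suppose two edges at $i$ have $r_\varepsilon\ge2$, and let $x^\Gamma$ be the transpose of $x$ in one of these two factors. Then $\det x^\Gamma/\det x$ is a non-constant invariant. For $\lambda\ge0$, any bounded positive measurable function of it can serve as $h$. So the family $\mathcal{TK}$ is then infinite-dimensional.

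**Example 2.3.** Take the path $1,\dots,n$ with $r_\varepsilon=r$ and $q_\varepsilon=d_i=1$. Given $r\times r$ matrices $w_i$, put $x_1=w_1^\top w_1$, $x_n=w_nw_n^\top$, and $x_i=\operatorname{vec}(w_i)\operatorname{vec}(w_i)^\top$ otherwise. Write $w_{ij}=w_i\cdots w_j$. The density proportional to
$$\prod_i|\det w_i|^{\lambda_i}\exp\Big(-c\sum_{i\le j}\operatorname{tr}w_{ij}^\top w_{ij}\Big),\qquad\lambda_i>-1,$$
induces a $\mathcal{TK}$ law. Its messages are $\sum_{i\le j}w_{ij}^\top w_{ij}$ for $j<n$, and $\sum_{j\ge i}w_{ij}w_{ij}^\top$ for $i>1$. By Theorem 3.3, each of these two families consists of independent Kummer matrices.

**Example 2.4.** At a vertex of degree three with $r_\varepsilon=2$ and $d_i=1$, take $x_i=\psi\psi^\top$ with $\psi\in(\mathbb R^2)^{\otimes3}$. The set where Cayley's hyperdeterminant $\operatorname{Det}\psi$ is nonzero is a finite union of open orbits. Hence an admissible measure with a density in $\psi$ is induced by $|\operatorname{Det}\psi|^\lambda d\psi$, multiplied by a constant on each orbit.

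## 3. HV property on trees

In this section the model is tensorial.

**Lemma 3.1.** *For every root $o$ we have $\sum_i\operatorname{tr}z_i^{(o)}=H(x)$.*

*Proof.* The top of a subtree is its vertex nearest to $o$. Let $h$ be a symmetric matrix acting on the edge from $i$ to its parent; omit $h$ if $i=o$. We claim that
$$\operatorname{tr}\big(z_i\,\iota(h)\big)=\sum_{S\text{ with top }i}q_S\operatorname{Tr}\Big(h\prod_{j\in S}x_j\Big).$$
By (4) and commutativity, the left side equals
$$\operatorname{tr}\Big(x_i\,\iota(h)\prod_{j\text{ child of }i}\iota_{i,ij}(\mathbf e+pz_j)\Big).$$
By induction, $pz_j$ is the sum, over subtrees $S'$ with top $j$, of $q_{ij}q_{S'}$ times the partial trace of $\prod_{j'\in S'}x_{j'}$ onto the edge $ij$. A subtree with top $i$ is obtained by choosing, for each child $j$, either nothing or such an $S'$. Expanding the product proves the claim. Now take $h=\mathbf e$ and sum over $i$. ∎

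**Lemma 3.2.** *Let $i,j$ be adjacent, and put $\xi=z_i^{(j)}$, $\eta=z_j^{(i)}$. Then $z^{(i)}$ and $z^{(j)}$ agree outside $\{i,j\}$, and*
$$z_j^{(j)}=s(p\xi)\cdot\eta,\qquad z_i^{(i)}=s(p\eta)\cdot\xi.$$
*In particular, each of the pairs $(z_i^{(i)},z_j^{(i)})$ and $(z_i^{(j)},z_j^{(j)})$ determines the other.*

*Proof.* A vertex outside $\{i,j\}$ has the same descendants for both roots. When $j$ becomes the root it acquires the child $i$. By commutativity, the new factor in (4) can be moved to the left. The same holds for $i$. ∎

**Theorem 3.3.** *Let $\mathbf X\sim\mathcal{TK}(m,c)$. For every vertex $o$, the components of $Z^{(o)}$ are independent. The law of $Z_o^{(o)}$ is proportional to $e^{-c\operatorname{tr}z}m_o(dz)$. If $i$ has parent $j$ and $\varepsilon=ij$, the law of $Z_i^{(o)}$ is proportional to*
$$\det(\mathbf e+p_{i\varepsilon}z)^{-a_{j\varepsilon}}\,e^{-c\operatorname{tr}z}\,m_i(dz).\tag{6}$$
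*The message from $i$ to $j$ has law $\mathcal{MK}(a_{i\varepsilon},a_{j\varepsilon}-a_{i\varepsilon},cq_\varepsilon^{-1}\mathbf e)$, and is therefore regular.*

*Proof.* We change variables one vertex at a time, parents before children. With the variables at the descendants of $j$ fixed, $x_j\mapsto z_j$ is the action of fixed group elements. By (5), it maps $m_j$ to
$$\prod_{i\text{ child of }j}\det(\mathbf e+pz_i)^{-a_{j,ij}}\;m_j.$$
By Lemma 3.1, $e^{-cH(x)}=\prod_ie^{-c\operatorname{tr}z_i}$. So the image measure is the asserted product. Each factor is finite, since $a_{j\varepsilon}>0$ and $m_i$ is homogeneous. The last statement follows from (3) and Lemma 2.1. ∎

## 4. Functional equations

The first equation of this section is
$$A(x)+B\big(s(x)\cdot u\big)=C(u)+D\big(s(u)\cdot x\big),\qquad x\in\Omega_k,\ u\in\Omega_l.\tag{7}$$
For $k=l=r$ it was solved in [8]. We need all ranks, and we use a different argument.

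The second equation is
$$A(x)+B(y)=C(u)+D(v),\qquad x,y\in\Omega_+,\quad(u,v)=T(x,y),\tag{8}$$
where $T$ is Vallois' transformation:
$$u=s(x+y)\cdot(\mathbf e+x)^{-1}-\mathbf e,\qquad v=s(x+y)\cdot\big(\mathbf e-(\mathbf e+x)^{-1}\big).\tag{9}$$
In [8, Section 6] it is printed with $\mathbf e+x+y$ in place of its square root. The square root is needed for (9) to be the HV map when $r=1$. The map $T$ is an analytic involution of $\Omega_+^2$, and
$$u+v=x+y,\qquad\det v=\det x\,\det(\mathbf e+u),\qquad\det y=\det u\,\det(\mathbf e+x).\tag{10}$$

Gaining regularity by integration is a classical method, see [6]. The device of sending a variable to the vertex of the cone is used in [2, 8].

**Lemma 4.1.** *Let $x$ and $y$ range over connected manifolds, and let $u(x,y)$, $v(x,y)$ be smooth maps into manifolds. Assume that, for every $y$, both $u(\cdot,y)$ and $v(\cdot,y)$ are submersions at almost every $x$.*

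*(a) Let $\alpha,\beta,\gamma,\delta\ge0$ be locally square integrable, with $\alpha,\beta$ not a.e. zero and $\alpha(x)\beta(y)=\gamma(u)\delta(v)$ a.e. Then $\beta>0$ a.e. If also $\gamma,\delta>0$ a.e., then $\beta$ has a positive continuous version.*

*(b) If $A,B,C,D$ are continuous and $A(x)+B(y)=C(u)+D(v)$, then $B$ is smooth.*

*Proof.* Fix $y_0$. Choose $x_0$ where both maps are submersions; for (a), choose it in the essential support of $\alpha$. Let $\varphi\ge0$ be smooth, with small support and $\varphi(x_0)>0$. For $y$ near $y_0$, complete $u(\cdot,y)$ to a coordinate system near $x_0$. This shows that the image of $\varphi\,dx$ under $u(\cdot,y)$ has a density that is smooth in $(u,y)$ and supported in a fixed compact set. The same holds for $v$. Integrating the equation against $\varphi$ now proves (b).

For (a), put $I(y)=\int\gamma(u)\delta(v)\varphi(x)\,dx$. By the Cauchy–Schwarz inequality, $|I(y)|$ is at most a constant times the product of local $L^2$ norms of $\gamma$ and $\delta$, uniformly near $y_0$. Approximating $\gamma$ and $\delta$ by continuous functions shows that $I$ is continuous. So $I/\int\alpha\varphi$ is a continuous version of $\beta$ near $y_0$, and it is positive if $\gamma,\delta>0$ a.e.

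The indicators of the four sets of positivity satisfy the same equation. Hence $1_{\{\beta>0\}}$ has a continuous version, which equals $1$ by connectedness. ∎

**Lemma 4.2.**

*(i) For $y\in\Omega_l$, the map $x\mapsto s(s(x)^{-1}\cdot y)\cdot x$ is a.e. a local diffeomorphism of $\Omega_k$.*

*(ii) For $y\in\Omega_l$ and $k\ge l$, the maps $x\mapsto s(x)^{\pm1}\cdot y$ are a.e. submersions $\Omega_k\to\Omega_l$.*

*(iii) In (9), with either of $x,y$ fixed, $u$ and $v$ are a.e. local diffeomorphisms in the other variable.*

*(iv) The matrices $\big(\frac{d}{d\tau}s(w(\tau))\big)s(w(\tau))^{-1}$, for smooth curves $w$ in $\Omega_l$, span $M_r(\mathbb R)$.*

*Proof.* By analyticity, it suffices in (i)–(iii) to find one point of maximal rank.

(i) Call the map $v$. As $t\to0$, $t^{-1}v(tx)$ converges locally in $C^1$ to the diffeomorphism $x\mapsto s(y)\cdot x$.

(ii) Write $s(x)^{\pm1}=\mathbf e\pm n$. Then $x\mapsto n$ is a diffeomorphism onto an open subset of $\Omega_k$. This subset contains $P/2$, where $P$ is an orthogonal projection of rank $k$ with $Py=y$. At that point the differential is a nonzero multiple of $h\mapsto hy+yh$. The tangent space of $\Omega_k$ at $P/2$ contains that of $\Omega_l$ at $y$, and the differential maps the latter onto itself.

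(iii) The formulas (9) extend analytically near $x=0$ and near $y=0$. At $x=0$ we have $\partial_xv[h]=s(y)\cdot h$ and $\partial_xu[h]=h-s(y)\cdot h$. At $y=0$ we have $\partial_yu[h]=s(x)^{-1}\cdot h$ and $\partial_yv[h]=h-s(x)^{-1}\cdot h$. All four maps are invertible, since the eigenvalues of $s(x)$ and $s(y)$ exceed $1$.

(iv) The span contains $h(\mathbf e+\lambda n)^{-1}$ for all $n\in\Omega_l$, $\lambda>0$ and $h$ tangent to $\Omega_l$ at $n$. Expanding in $\lambda$, it contains $h$ and $hn$. Taking $h=n$ gives all of $\Omega$. Given orthonormal vectors $\xi,\eta$, choose $n$ having them as eigenvectors with distinct eigenvalues. Then $h=\xi\eta^\top+\eta\xi^\top$ is tangent at $n$. The antisymmetric part of $hn$ is a nonzero multiple of $\xi\eta^\top-\eta\xi^\top$, and these matrices span the antisymmetric ones. ∎

For $\zeta\in M_r(\mathbb R)$ and a function $F$ on $\Omega_k$, put $(\zeta F)(x)=\frac d{d\tau}F(e^{\tau\zeta}\cdot x)\big|_{\tau=0}$. For $\zeta=\mathbf e/2$ this is the Euler derivative $EF(x)=\frac d{dt}F(tx)\big|_{t=1}$.

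**Lemma 4.3.** *Consider the identity*
$$D\big(s(w)\cdot x\big)-A(x)=K(x,w),\qquad x\in\Omega_k,\ w\in\Omega_l.\tag{11}$$

*(a) Suppose that (11) holds a.e. with $A,D$ real and measurable. If $K$ is continuous, then $A$ and $D$ have continuous versions. If $K$ is smooth, they have smooth versions.*

*(b) Suppose that $D$ is smooth, that $K$ is smooth on a neighbourhood of $\{0\}\times\Omega_l$ in $\Omega\times\Omega_l$, and that (11) holds at the points of $\Omega_k\times\Omega_l$ in this neighbourhood. Then there are $a\in\mathbb R$ and $\Sigma,\Lambda\in\Omega$ such that*
$$K(0,w)=aL(w)+\mathrm{const},\qquad\nabla_xK(0,w)=\Lambda-s(w)\Sigma s(w).$$

*Proof.* (a) The function $x\mapsto D(s(w)\cdot x)$ depends continuously on $w$ for local convergence in measure. So, for every $w$, (11) holds for a.e. $x$. By Lemma 4.2(iv), choose curves $w_j$, $j\le r^2$, such that the derivatives at $0$ of $g_j(\tau)=s(w_j(\tau))s(w_j(0))^{-1}$ form a basis of $M_r(\mathbb R)$. With $x=s(w_j(0))^{-1}\cdot v$ we have
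$$D(g_j(\tau)\cdot v)-D(v)=K(x,w_j(\tau))-K(x,w_j(0))\quad\text{for a.e. }v.$$

The products $g_1(\tau_1)\cdots g_{r^2}(\tau_{r^2})$ parametrize a neighbourhood $\mathcal N$ of $\mathbf e$ in $G$. Telescoping gives $D(g\cdot v)-D(v)=\widetilde K(g,v)$ a.e. on $\mathcal N\times\Omega_k$, with $\widetilde K$ as regular as $K$. By Fubini's theorem, for a.e. $v_0$ this holds at $(g,v_0)$ for a.e. $g$. Since $g\mapsto g\cdot v_0$ is a submersion, $D$ has the required version on $\mathcal N\cdot v_0$. These open sets cover $\Omega_k$. The claim for $A$ follows from (11).

(b) Differentiate (11) in $w$ and use Lemma 4.2(iv). It follows that every $\zeta D$ agrees near $0$ with a smooth function on $\Omega$. Let $\chi(\zeta)$ be its limit at $0$. The vector fields defining $\zeta F$ vanish at $0$, so $\zeta'\zeta D\to0$ there. Hence the linear form $\chi$ vanishes on commutators, and $\chi=2a\operatorname{tr}$ for some $a$. Letting $x\to0$ in the differentiated identity gives
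$$d_wK(0,w)=2a\operatorname{tr}(ds\,s^{-1})=a\,dL(w).$$

In particular, $ED(v)=ra-\langle\Sigma,v\rangle+O(|v|^2)$ for some $\Sigma\in\Omega$. Replace $x$ by $tx$ in (11) and apply $t\,\partial_t$. We get
$$\lim_{t\to0}\frac{ra-EA(tx)}t=\big\langle\nabla_xK(0,w)+s(w)\Sigma s(w),\,x\big\rangle.$$
The left side does not depend on $w$, and $\Omega_k$ spans $\Omega$. ∎

Call $F$ **$a$-logarithmic** if $F(g\cdot x)=F(x)+2a\log\det g$ for all $g\in G$.

**Lemma 4.4.** *(i) If $F\in C^1(\Omega_k)$ and $hF$ is constant for every $h\in\Omega$, then $F$ is $a$-logarithmic for some $a$.*

*(ii) If $u\ge0$, $\Sigma$ is symmetric, and $t\mapsto s(tu)\Sigma s(tu)$ is affine on $(0,\infty)$, then $u\Sigma=\Sigma u$.*

*Proof.* (i) The difference $F(g\cdot x)-F(x)$ is independent of $x$ for $g=e^h$, hence for all $g\in G$. It is a continuous homomorphism $G\to\mathbb R$, so it is a multiple of $\log\det$.

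(ii) The coefficient of $t^2$ is $-\frac18[u,[u,\Sigma]]$, and the operator $[u,\cdot\,]$ is diagonalizable. ∎

**Proposition 4.5.** *Let $A,B,C,D$ be continuous solutions of (7). Then there are $a,b,c,c_0\in\mathbb R$, an $a$-logarithmic $D_0$ and a $b$-logarithmic $B_0$ such that*
$$\begin{aligned}A&=D_0-bL-c\operatorname{tr}+c_0,&\qquad B&=B_0-c\operatorname{tr},\\ C&=B_0-aL-c\operatorname{tr}+c_0,& D&=D_0-c\operatorname{tr}.\end{aligned}$$

*Proof.* **Step 1.** We show that the solutions are smooth. By symmetry we may assume in this step that $k\ge l$. Put $y=s(x)\cdot u$ and $v=s(u)\cdot x$. By Lemma 4.2(i),(ii), Lemma 4.1(b) applies in the variables $(x,y)$ and in the variables $(v,u)$. So $B$ and $C$ are smooth. Then
$$K(x,u)=B(s(x)\cdot u)-C(u)$$
is smooth, even for all $x\in\Omega$ with $\mathbf e+x>0$. By Lemma 4.3(a), $A$ and $D$ are smooth.

**Step 2.** Since $s(x)=\mathbf e+x/2+O(|x|^2)$, Lemma 4.3(b) gives
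$$(hB)(u)=2\langle\Lambda-s(u)\Sigma s(u),h\rangle,\qquad h\in\Omega.\tag{12}$$
For $h=\mathbf e$, this says that $B_0=B+\langle\Sigma,\cdot\rangle$ has constant Euler derivative. Hence each $hB_0$ is constant along rays, and $t\mapsto(hB)(tu)$ is affine. By (12) and Lemma 4.4(ii), $\Sigma$ commutes with every $u\in\Omega_l$. So $\Sigma=c\mathbf e$. Now (12) reads $hB_0=2\langle\Lambda-c\mathbf e,h\rangle$, and $B_0$ is $b$-logarithmic for some $b$.

**Step 3.** By symmetry, $D=D_0-c'\operatorname{tr}$ with $D_0$ $a$-logarithmic. Substitution in (7) gives
$$(A-D_0+bL+c'\operatorname{tr})(x)-(C-B_0+aL+c\operatorname{tr})(u)=(c-c')\langle x,u\rangle.$$
The mixed difference over $x,2x$ and $u,2u$ shows that $c=c'$. Both terms on the left then equal one constant $c_0$. ∎

**Proposition 4.6.** *Up to additive constants, the continuous solutions of (8) are*
$$\begin{aligned}A&=a\log\det-bL-\langle\Sigma,\cdot\rangle,&\qquad B&=b\log\det-\langle\Sigma,\cdot\rangle,\\ C&=b\log\det-aL-\langle\Sigma,\cdot\rangle,& D&=a\log\det-\langle\Sigma,\cdot\rangle,\end{aligned}$$
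*where $a,b\in\mathbb R$ and $\Sigma\in\Omega$.*

*Proof.* These are solutions by (10). Conversely, every continuous solution is smooth, by Lemmas 4.1(b) and 4.2(iii) and because $T$ is an involution.

Use the variables $w=x+y$ and $n=\mathbf e-(\mathbf e+x)^{-1}$, so that $x=x(n)=n+O(|n|^2)$. Equation (8) becomes
$$D(s(w)\cdot n)-A(x(n))=B(w-x(n))-C(w-s(w)\cdot n).$$
The right side extends smoothly near $n=0$. Lemma 4.3(b) gives
$$B-C=aL+\mathrm{const},\qquad s(w)\cdot\nabla C(w)-\nabla B(w)=\Lambda-s(w)\Sigma s(w).$$
Subtract the listed solution with parameters $(a,0,\Sigma)$. Then $B-C$ is constant. Since $s(w)\cdot\nabla L(w)=\mathbf e$, for some $\Lambda'\in\Omega$ we have
$$M_w\nabla B(w)=\Lambda',\qquad\text{where }M_wh=s(w)\cdot h-h.\tag{13}$$

The operator $M_w$ is invertible. As $t\to0$, $t^{-1}M_{tw}$ tends to the invertible operator $J_wh=(wh+hw)/2$, locally uniformly in $w$. Hence $B(tw)-B(t\mathbf e)$ converges locally in $C^1$ to a function $B_0$ with $\nabla B_0(w)=J_w^{-1}\Lambda'$. This means that $hB_0=2\langle\Lambda',h\rangle$ for $h\in\Omega$. By Lemma 4.4(i), $\Lambda'=b\mathbf e$. Now (13) gives $\nabla B(w)=bw^{-1}$.

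Subtract the solution with parameters $(0,b,0)$. Then $B$ and $C$ are constant, and so is $D(v)-A(x)$. Differentiating in $y$ and using Lemma 4.2(iii), we get $\nabla D=0$. So $D$ and $A$ are constant. ∎

## 5. Characterization theorems

We begin with one edge. The next result removes positivity and continuity from the characterization in [8], and extends it to singular matrices.

**Proposition 5.1.** *Let $X$ and $U$ be regular $r\times r$ random matrices. Assume that $Y=s(X)\cdot U$ is independent of $X$, and that $V=s(U)\cdot X$ is independent of $U$. Then, for some $a,b\in\mathcal G_r$ and $c>0$, the law of $(X,U)$ is proportional to*
$$e^{-c(\operatorname{tr}x+\operatorname{tr}u+\langle x,u\rangle)}R_a(dx)R_b(du).\tag{14}$$
*In particular, $Y\sim\mathcal W(b,c\mathbf e)$ and $U\sim\mathcal{MK}(b,a-b,c\mathbf e)$, and symmetrically for $V$ and $X$.*

*Proof.* First suppose that $X$ and $U$ have constant ranks $k\ge l$. Conditioning on $Y$ and using Lemma 4.2(i), we see that $V$ has a density with respect to $\sigma_k$. By symmetry, $Y$ has a density with respect to $\sigma_l$. Computing the density of $(X,U)$ in two ways gives
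$$\det(\mathbf e+x)^{l/2}f_X(x)\,f_Y(s(x)\cdot u)=\det(\mathbf e+u)^{k/2}f_U(u)\,f_V(s(u)\cdot x)\quad\text{a.e.}\tag{15}$$

Take square roots and apply Lemma 4.1(a), in the variables $(x,y)$ and then $(v,u)$. It gives $f_Y,f_U>0$ a.e. The indicators of $\{f_X>0\}$ and $\{f_V>0\}$ therefore satisfy (11) with $K=0$. By Lemma 4.3(a) they have continuous versions, so $f_X,f_V>0$ a.e. Lemma 4.1(a) now gives positive continuous versions of $f_Y$ and $f_U$. Lemma 4.3(a), applied to the logarithm of (15), does the same for $f_X$ and $f_V$.

So the logarithm of (15) is a continuous solution of (7). By Proposition 4.5, the laws of $Y$ and $V$ are $e^{-c\operatorname{tr}}e^{B_0}\sigma_l$ and $e^{-c\operatorname{tr}}e^{D_0}\sigma_k$. By Lemma 2.1, $c>0$, $e^{B_0}\sigma_l\propto R_b$ and $e^{D_0}\sigma_k\propto R_a$ for some $a,b\in\mathcal G_r$. Substituting the solution in (15) gives (14).

In general, $\operatorname{rank}X=\operatorname{rank}V$ and $\operatorname{rank}U=\operatorname{rank}Y$. These two ranks are independent, and conditioning on their values $(k,l)$ preserves the hypotheses. The conditional laws of $Y$ and $U$ do not depend on $k$. By the case already proved, they determine $a$, and $a$ determines $k$. So the rank of $X$ is constant, and likewise that of $U$. ∎

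**Theorem 5.2.** *Let the model be tensorial, and let $\mathbf X$ be a random element of $\prod_i\mathcal C_i$. The following are equivalent:*

1. *$\mathbf X$ has the tree HV property and its messages are regular;*
2. *$\mathbf X\sim\mathcal{TK}(m,c)$ for some admissible measures $m_i$ and some $c>0$.*

The messages are regular whenever $\mathbf X$ has a Lebesgue density. Indeed, $\Phi_o$ is a diffeomorphism of the product of the open cones, and each $p$ is a linear surjection.

*Proof.* Theorem 3.3 shows that (2) implies (1). Assume (1).

**Step 1.** We show that $Z^{(o)}$ has independent components for every vertex $o$. Suppose $o$ is not a leaf, and let $\mathcal B$ be a component of the tree with $o$ removed. Choose a leaf $o'$ in another component. The path from $o'$ to $o$ avoids $\mathcal B$. By Lemma 3.2, $Z_i^{(o)}=Z_i^{(o')}$ for $i\in\mathcal B$, and $(Z_i^{(o)})_{i\notin\mathcal B}$ is a function of $(Z_i^{(o')})_{i\notin\mathcal B}$. Hence each $Z_i^{(o)}$ with $i\in\mathcal B$ is independent of the family of all other components. This holds for every $i\ne o$, which gives mutual independence.

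**Step 2.** Fix an edge $\varepsilon=ij$ and put
$$\xi=Z_i^{(j)},\qquad\eta'=Z_j^{(j)},\qquad\eta=Z_j^{(i)},\qquad\xi'=Z_i^{(i)}.$$
Let $X,Y,U,V$ be their respective images under $p$. By Step 1, $\xi$ is independent of $\eta'$, and $\eta$ is independent of $\xi'$. By Lemma 3.2 and (3), Proposition 5.1 applies. Denote its parameters by $a,b,c_\varepsilon$.

Let $\kappa_u$ be the conditional law of $\eta$ given $U=u$, and $\kappa'_y$ that of $\eta'$ given $Y=y$. By independence, $\kappa_U$ is also the conditional law of $\eta$ given $(U,V)$, and $\kappa'_Y$ is that of $\eta'$ given $(X,Y)$. Both pairs generate the same $\sigma$-field as $(X,U)$, and $\eta'=s(X)\cdot\eta$. By (14), therefore,
$$\kappa'_{s(x)\cdot u}=s(x)_*\kappa_u\qquad\text{for }R_a\otimes R_b\text{-a.e. }(x,u).$$

Put $\mu=\int\kappa_u\,R_b(du)$ and $\mu'=\int\kappa'_y\,R_b(dy)$. Both have image $R_b$ under $p$, so both are finite on sets of bounded trace. Integrating in $u$ gives
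$$s(x)_*\mu=\det(\mathbf e+x)^{-b}\mu'\qquad\text{for }R_a\text{-a.e. }x.$$
Both sides are vaguely continuous in $x$. So the identity holds on the support of $R_a$, which is some $\overline{\Omega_k}$. At $x=0$ it gives $\mu=\mu'$. Then (2) gives
$$\mu(g\cdot B)=(\det g)^{2b}\mu(B),\qquad g\in G_\varepsilon.$$
From the laws of $Y$ and $U$, we find that the laws of $Z_j^{(j)}$ and $Z_j^{(i)}$ are proportional, respectively, to
$$e^{-c_\varepsilon q_\varepsilon\operatorname{tr}z}\mu(dz)\qquad\text{and}\qquad\det(\mathbf e+pz)^{-a}e^{-c_\varepsilon q_\varepsilon\operatorname{tr}z}\mu(dz).\tag{16}$$
The same holds at $i$, with $a$ and $b$ interchanged.

**Step 3.** By (16), $\operatorname{tr}Z_j^{(j)}$ has a gamma law with rate $c_\varepsilon q_\varepsilon$, for every edge $\varepsilon\ni j$. The tree is connected, so $c=c_\varepsilon q_\varepsilon$ is the same for all edges. Define
$$m_j(dz)=e^{c\operatorname{tr}z}\,\mathbb P\big(Z_j^{(j)}\in dz\big).$$
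By Step 2, applied to each edge at $j$, this measure is admissible. In the notation of that step, $a_{j\varepsilon}=b$ and $a_{i\varepsilon}=a$.

Fix a root $o$. If $j$ has parent $i$, then $Z_j^{(o)}=Z_j^{(i)}$. So Step 1 and (16) show that $Z^{(o)}$ has the product law of Theorem 3.3. Since $\Phi_o$ is a bijection, $\mathbf X\sim\mathcal{TK}(m,c)$. ∎

We next show that independence forces the tensor structure.

**Theorem 5.3.** *Consider an arbitrary model, with any ordering of the products in (4). There is a random element with the tree HV property and a positive continuous density on the product of the positive definite cones if and only if the model is tensorial.*

*Proof.* For a tensorial model, take each $m_i$ to be Lebesgue measure in Theorem 3.3. Conversely, let $\mathbf X$ have the stated properties. All vertex variables below are positive definite.

**Step 1.** We first solve, for continuous functions, the equation of one edge $ij$:
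$$A(x)+B(s(px)\cdot u)=C(u)+D(s(pu)\cdot x).\tag{17}$$
Here $x$ and $u$ have sizes $n_i$ and $n_j$. The common value
$$B(s(px)\cdot u)-C(u)=D(s(pu)\cdot x)-A(x)$$
depends on $x$ only through $\bar x=px$, and on $u$ only through $\bar u=pu$. By (3), a multiple of $\iota$ is an equivariant right inverse of $p$. Restricting (17) to the images of these right inverses gives (7) with $k=l=r$. By Proposition 4.5, the common value is
$$bL(\bar x)+aL(\bar u)-cq^{-1}\langle\bar x,\bar u\rangle+\mathrm{const}$$
for some real $a,b,c$. Letting $\bar x\to0$ identifies $B-C$, and then
$$B(s(\bar x)\cdot u)-B(u)=bL(\bar x)-c\big(\operatorname{tr}(s(\bar x)\cdot u)-\operatorname{tr}u\big).$$
By continuity, (2) and symmetry, we obtain
$$\begin{aligned}B&=B_0-c\operatorname{tr},&\qquad C&=B-aL\circ p+\mathrm{const},\\ D&=D_0-c\operatorname{tr},& A&=D-bL\circ p+\mathrm{const},\end{aligned}\tag{18}$$
where $B_0$ is $b$-logarithmic and $D_0$ is $a$-logarithmic for the action of $G_{ij}$.

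**Step 2.** Take two edges with a common vertex, and label them $12$ and $23$. Extend them to a path between leaves $o$ and $o'$, with $o$ on the side of $1$. Write $z=z^{(o)}$, $z'=z^{(o')}$ and $N_i=n_i(n_i+1)/2$.

The map $\Phi_o$ is triangular. Its Jacobian is the product of $\det(\mathbf e+pz_i)^{N_j/r_{ij}}$ over $i\ne o$, where $j$ is the parent of $i$. Put
$$F_i=\log f_{Z_i}+(N_j/r_{ij})\,L\circ p\quad(i\ne o),\qquad F_o=\log f_{Z_o},$$
and define $F_i'$ in the same way for $o'$. These functions can be taken continuous, and
$$\sum_iF_i(z_i)=\log f_{\mathbf X}(x)=\sum_iF'_i(z'_i).\tag{19}$$

Fix the variables off the path, multiply them by $t$, and let $t\to0$. Their factors in (4) tend to the identity. Their terms in (19) do not involve the variables on the path. So in the limit we obtain the identity between the two sums for the path alone, up to an additive constant.

An end vertex can be removed in the same way. Let $j$ be the end on the side of $o'$, and let $i$ be its neighbour. Replace $x_j$ by $tx_j$, with $x_j$ fixed. The difference
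$$F'_j\big(t\,s(pz'_i)\cdot x_j\big)-F_j(tx_j)$$
depends only on $z_i'$ and $t$. All other terms converge as $t\to0$ to continuous functions. So this difference converges to a continuous function of $z_i'$, which we add to $F_i'$. We obtain the identity for the shorter path, and only $F_i'$ has changed. Symmetrically, removing the other end changes only the function $F$ at the new end.

We thus arrive at
$$F_1(z_1)+F_2(z_2)+F_3(x_3)=F_1'(x_1)+F_2'(z_2')+F_3'(z_3')+\mathrm{const}\tag{20}$$
on the path $1,2,3$, where only $F_1$ and $F_3'$ may have changed.

**Step 3.** Removing vertex $3$ from (20) gives (17) with $A=F_1'$, $C=F_2$ and $D=F_1$. Let $a,b,c$ be as in (18), and put $r=r_{12}$. We claim that $c\ne0$.

Suppose $c=0$. For each fixed $z$, (18) shows that $f_{Z_2}(\lambda z)$ is of exact order $\lambda^{r(b-a)-N_1}$ as $\lambda\to\infty$. Integrability in polar coordinates gives $r(b-a)+N_2-N_1<0$. The same argument for $f_{Z_1'}$ gives $r(a-b)+N_1-N_2<0$. This is a contradiction.

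**Step 4.** Put $\alpha=\iota_{2,12}(\mathbf e+px_1)$ and $\beta=\iota_{2,23}(\mathbf e+px_3)$. In (20) we have
$$z_2=\beta^{1/2}x_2\beta^{1/2},\qquad\operatorname{tr}z_1+\operatorname{tr}z_2=\operatorname{tr}x_1+\operatorname{tr}(\alpha z_2).$$
Replace $x_2$ by $\lambda x_2$ and let $\lambda\to\infty$. By (18), the left side of (20) is
$$-c\lambda\operatorname{tr}\big(\beta^{1/2}\alpha\beta^{1/2}x_2\big)+O(\log\lambda).$$
Removing vertex $1$ instead gives the symmetric expression for the right side, with a constant $c'$. Since $x_2$ is arbitrary,
$$c\,\beta^{1/2}\alpha\beta^{1/2}=c'\,\alpha^{1/2}\beta\alpha^{1/2}.$$
Letting $x_1,x_3\to0$ gives $c'=c\ne0$. The left side is affine in $x_1$. By Lemma 4.4(ii), $\iota_{2,12}(px_1)$ commutes with $\beta$.

The matrices $px_1$ and $px_3$ range over all positive definite matrices of their sizes, and these generate the full matrix algebras. So the images of $\iota_{2,12}$ and $\iota_{2,23}$ commute. ∎

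Finally we turn to the second question of [8]. The "if" part of the next theorem is due to Vallois, as reported there.

**Theorem 5.4.** *Let $X$ and $Y$ be independent, with Lebesgue densities on $\Omega_+$, and let $(U,V)=T(X,Y)$ be given by (9). Then $U$ and $V$ are independent if and only if*
$$X\sim\mathcal{MK}(a,b-a,\Sigma),\qquad Y\sim\mathcal W(b,\Sigma)$$
*for some $a,b>\frac{r-1}2$ and $\Sigma\in\Omega_+$. In that case $U\sim\mathcal{MK}(b,a-b,\Sigma)$ and $V\sim\mathcal W(a,\Sigma)$.*

*Proof.* Let $\rho=(r+1)/2$. The map $T$ preserves $w=x+y$. For fixed $w$, the absolute Jacobian of $x\mapsto u$ is
$$\frac{\det(\mathbf e+w)^\rho}{\det(\mathbf e+x)^{2\rho}}=\frac{\det(\mathbf e+u)^\rho}{\det(\mathbf e+x)^\rho}.$$
So $U$ and $V$ are independent exactly when, for some densities $f_U$ and $f_V$,
$$\det(\mathbf e+x)^\rho f_X(x)f_Y(y)=\det(\mathbf e+u)^\rho f_U(u)f_V(v)\quad\text{a.e.}$$
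By (10), the stated laws satisfy this equation.

Conversely, take square roots. By Lemma 4.2(iii), and since $T$ is an involution, Lemma 4.1(a) applies to each of the four factors. It shows first that all four densities are a.e. positive, and then that they have positive continuous versions. Taking logarithms gives (8). Proposition 4.6, with its parameters written as $a-\rho$, $b-\rho$ and $\Sigma$, gives the stated densities. Integrability of $f_Y$ and $f_V$ forces $\Sigma\in\Omega_+$ and $a,b>\frac{r-1}2$. ∎

## 6. Concluding remarks

Although $H$ couples the vertices of every subtree, the law $\mathcal{TK}(m,c)$ is one-dependent. Indeed, $X_i$ is a function of the components of $Z^{(o)}$ at $i$ and at its children. By Theorem 3.3, the restrictions of $\mathbf X$ to two disjoint sets of vertices with no edge between them are therefore independent.

Regularity cannot simply be dropped from Theorem 5.2. Constant matrices have the tree HV property. On two vertices, so do diagonal matrices whose entries are independent scalar solutions. We have not classified the solutions with irregular messages, and Theorem 5.3 says nothing about laws without a positive continuous density in non-tensorial models.

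## References

1. K. Bobecka, The Matsumoto–Yor property on trees for matrix variates of different dimensions, *J. Multivariate Anal.* 141 (2015), 22–34.
2. K. Bobecka, J. Wesołowski, The Lukacs–Olkin–Rubin theorem without invariance of the "quotient", *Studia Math.* 152 (2002), 147–160.
3. J. Faraut, A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.
4. Y. Gyotoku, M. Sasada, J. Wesołowski, Independence properties for tree beta models, arXiv:2609.15199.
5. M. Hamza, P. Vallois, On Kummer's distribution of type two and a generalized beta distribution, *Statist. Probab. Lett.* 118 (2016), 60–69.
6. A. Járai, *Regularity Properties of Functional Equations in Several Variables*, Springer, 2005.
7. B. Kołodziejek, A Matsumoto–Yor characterization for Kummer and Wishart random matrices, arXiv:1709.10267.
8. B. Kołodziejek, A. Piliszek, Independence characterization for Wishart and Kummer random matrices, arXiv:1706.09718.
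9. A. E. Koudou, J. Wesołowski, Independence preserving property of Kummer laws, arXiv:2212.03150.
10. G. Letac, M. Piccioni, J. Wesołowski, GIG random matrices and a Yang–Baxter extension of the Matsumoto–Yor property, arXiv:2602.12713.
11. H. Massam, J. Wesołowski, The Matsumoto–Yor property on trees, *Bernoulli* 10 (2004), 685–700.
12. A. Piliszek, J. Wesołowski, Kummer and gamma laws through independences on trees – another parallel with the Matsumoto–Yor property, arXiv:1511.00116.
13. A. Piliszek, J. Wesołowski, Change of measure technique in characterizations of the gamma and Kummer distributions, arXiv:1702.02839.
14. M. Sasada, R. Uozumi, Yang–Baxter maps and independence preserving property, *Electron. J. Probab.* 29 (2024).
15. Y.-Y. Shi, L.-M. Duan, G. Vidal, Classical simulation of quantum many-body systems with a tree tensor network, *Phys. Rev. A* 74 (2006), 022320.
16. H.-K. Zhang, C. Zhu, S. Liu, S.-X. Zhang, T. Xiang, Absence of poor local minima in matrix product states, arXiv:2606.09988.
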